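# Fluctuations of empirical means for Markov processes with few slow modes, without reversibility

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a stationary ergodic Markov process on an arbitrary state space, reversible or not, whose generator has at most $k$ singular values below $1/\theta$. For every square integrable observable $h$ and every time $t\ge\theta$, we estimate the variance of the empirical mean by a bottleneck formula. It involves only the masses of sets, the flows out of them and their covariances with $h$. The formula holds up to a factor of order $k$ on each side, which is optimal, and an additive term of order $\theta\operatorname{Var}(h)/t$. At a polynomial cost in $k$, one hierarchy of fewer than $2k$ sets serves for all observables and all such times. The proofs rest on a sector inequality in terms of the higher eigenvalues of the additive reversibilization. This inequality also limits the variance reduction that non-reversibility and lifting can achieve.

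*Mathematics Subject Classification (2020):* 60J05, 60J25, 60J22, 65C05

*Keywords:* Autocorrelation time – Sector condition – Metastability – Non-reversible Monte Carlo methods

## 1. Introduction

Let $X$ be a stationary Markov process with equilibrium law $\mu$ on a measurable space $E$. In discrete time, let $Q$ be its kernel and put $Q_s=Q^s$ and $M=I-Q$. In continuous time, assume that $X$ is jointly measurable and that its semigroup $(Q_s)$ is strongly continuous on $L^2(\mu)$, with generator $-M$. We always assume ergodicity: the kernel of $M$ consists of the constants.

For a real observable $h\in L^2(\mu)$, the mean $\mu(h)$ is estimated by
$$S_t(h)=\frac1t\int_0^t h(X_s)\,ds .$$
In discrete time, $t$ is an integer and $\int_0^t$ stands for $\sum_{s=0}^{t-1}$. The integrated autocovariance and autocorrelation time are
$$c_{\mathrm{int},h}=\lim_{t\to\infty}\frac t2\operatorname{Var}S_t(h),\qquad \rho_{\mathrm{int},h}=\frac{c_{\mathrm{int},h}}{\operatorname{Var}(h)} .$$

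Gaudron and Trouvé [7] asked which observables are slow, how this can be read from an energy landscape, and how two dynamics with the same equilibrium compare on a given observable. They considered non-reversible chains with rare transitions on a fixed finite set. In the low temperature limit they obtained upper bounds, and matching lower bounds for certain observables under conditions on signs and on the landscape.

The same questions arise at fixed temperature, in high dimension and for entropic barriers, where no landscape is given in advance. We show that they can be answered under one assumption: *$M$ has at most $k$ singular values below $1/\theta$*. No gap between consecutive singular values is required. Let $F(B)$ be the equilibrium flow out of a set $B$, measured at time scale $\theta$. Theorem 2 states that for $t\ge\theta$, up to a factor $Ck$ and an additive term $C\theta\operatorname{Var}(h)/t$,
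$$\operatorname{Var}S_t(h)\quad\text{is given by}\quad \sup_B\frac{\operatorname{Cov}(h,1_B)^2}{\mu(B)+tF(B)} . \tag{1}$$
Throughout, $C$ denotes a universal constant whose value may change. Theorem 3 restricts the supremum, at a polynomial cost in $k$, to one hierarchy of sets. These sets play the role of the cycles of Freidlin and Wentzell [6].

The main point is the lower bound. Without reversibility a bottleneck need not create fluctuations, since the process may cross it at nearly regular intervals. We show that such regularity forces many slow modes. In particular, a chain can improve on its additive reversibilization, as measured by $\rho_{\mathrm{int},h}+\frac12$, by a factor of at most $900k^2/\lambda_k$. Here $\lambda_k$ is any positive eigenvalue of the reversibilized generator, $k$ is its rank in increasing order, and the order of the bound is sharp (Theorem 4).

Several earlier results are close to ours. Chatterjee [1] showed that the first nonzero singular value governs the empirical means of the *worst* observable. This corresponds to $k=1$ and has been developed further in [5, 17]. Those results do not give two-sided estimates for a given observable. It is known that adding an antisymmetric part to the generator cannot increase the asymptotic variance [3, 16]. In the other direction, there are sector bounds depending on the number of states [12, Corollary 4.3], and bounds involving the entropy production and the reversible relaxation time [14]. The limits on lifting in [2, 4] concern mixing and relaxation times.

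Our method borrows from spectral graph theory. The thresholds in Lemma 1 are those of the improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan [11]; see [13] for directed graphs. The new step is to apply them to two functions at once, which controls the antisymmetric part of a kernel. We then observe the process at an independent exponential or geometric time, as Hermon [8] does for relaxation times. The martingale estimates are standard [10], and the appendix adapts a construction of Oveis Gharan and Trevisan [15].

Section 2 states the sector inequality. Sections 3 and 4 give the results on variances and on autocorrelation times. They are proved in Section 5, and their sharpness is discussed in Section 6.

## 2. Fundamental estimates

The estimates of this section will be applied to several kernels, so we state them for any Markov kernel $P$ preserving $\mu$.

**Notation 1.** Norms and scalar products are those of $L^2(\mu)$. Let $\bar P=(P+P^*)/2$, let $(Y,Y')$ have law $\mu(dx)P(x,dy)$, and put $\delta f=f(Y)-f(Y')$. We write
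$$\mathcal E(f)=\langle (I-P)f,f\rangle=\tfrac12\mathbb E(\delta f)^2,\qquad \partial B=\mathcal E(1_B)=\mathbb P(Y\in B,\,Y'\notin B).$$
The min–max eigenvalues of $I-\bar P$ are denoted $0=\lambda_0\le\lambda_1\le\cdots\le2$.

**Definition 1.** Let $k\ge1$ and $0<\lambda\le2$. Condition $\Lambda(k,\lambda)$ holds if every subspace of $L^2(\mu)$ of dimension $k+1$ contains some $f\ne0$ with $\mathcal E(f)\ge\lambda\|f\|^2$.

Equivalently, the spectral subspace of $I-\bar P$ for $[0,\lambda)$ has dimension at most $k$. In particular, $\Lambda(k,\lambda_k)$ holds whenever $\lambda_k>0$.

**Theorem 1.** *Assume $\Lambda(k,\lambda)$. For all $f,g\in L^2(\mu)$ and every measurable set $B$,*
$$|\langle (I-P)f,g\rangle|\le\frac{30k}{\sqrt\lambda}\,\sqrt{\mathcal E(f)\,\mathcal E(g)}, \tag{2}$$
$$|\langle (I-P)f,1_B\rangle|\le 10\sqrt{\frac k\lambda}\,\sqrt{\mathcal E(f)\,\partial B}. \tag{3}$$

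For $k=1$, (2) is the elementary sector bound given by a spectral gap. For $k=|E|$ and $\lambda=2$, it is the bound by the number of states. For a large metastable system both of these are huge, while an intermediate $k$ can give a moderate constant.

## 3. Variance and autocovariance

**Definition 2.** Let $k\ge1$ and $\theta>0$, with $\theta\ge1$ in discrete time. Condition $H(k,\theta)$ holds if every subspace of dimension $k+1$ of the domain of $M$ contains some $u\ne0$ with $\|u\|\le\theta\|Mu\|$.

This is the precise meaning of having at most $k$ singular values below $1/\theta$, the value $0$ included.

*Remark 1.* The condition has a probabilistic form. It holds if $\operatorname{Var}S_\theta(h)\le\frac14\operatorname{Var}(h)$ for all centred $h$ orthogonal to $k-1$ given functions. Conversely, it implies $\operatorname{Var}S_t(h)\le44\,\theta\operatorname{Var}(h)/t$ on such a subspace, for $t\ge\theta$. Both facts are proved in Section 5.2.

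*Remark 2.* Suppose that $\mu=\sum_{j=1}^kw_j\mu_j$ is a mixture and that
$$\sum_jw_j\operatorname{Var}_{\mu_j}(u)\le\theta\langle Mu,u\rangle$$
on the domain of $M$. Then $H(k,\theta)$ holds: choose $u$ with $\mu_j(u)=0$ for all $j$ (compare [9]). Thus Poincaré inequalities within $k$ modes suffice, whatever their weights and the barriers between them.

**Notation 2.** Let $\zeta$ be an independent time of mean $\theta$, exponential in continuous time and geometric on $\{0,1,\dots\}$ in discrete time. Put
$$F(B)=\frac1\theta\,\mathbb P(X_0\in B,\ X_\zeta\notin B),$$
$$b_t(h)=\sup_{\mu(B)>0}\frac{\operatorname{Cov}(h,1_B)^2}{\mu(B)+tF(B)},\qquad b(h)=\sup_{0<\mu(B)<1}\frac{\operatorname{Cov}(h,1_B)^2}{F(B)} .$$

In discrete time with $\theta=1$, a union bound and $\mathbb P(\zeta=1)=\frac14$ give
$$\tfrac14\,\mathbb P(X_0\in B,X_1\notin B)\le F(B)\le\mathbb P(X_0\in B,X_1\notin B). \tag{4}$$

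**Theorem 2.** *Assume $H(k,\theta)$ and let $h\in L^2(\mu)$.*

(i) *For every $t\ge\theta$,*
$$\frac{b_t(h)}{Ck}-C\frac\theta t\operatorname{Var}(h)\ \le\ \operatorname{Var}S_t(h)\ \le\ Ck\,b_t(h)+C\frac\theta t\operatorname{Var}(h).$$

(ii) *The limit $c_{\mathrm{int},h}$ exists, is finite, and*
$$\frac{b(h)}{Ck}-C\theta\operatorname{Var}(h)\ \le\ c_{\mathrm{int},h}\ \le\ Ck\,b(h)+C\theta\operatorname{Var}(h).$$

The additive term in (i) has the order of the variance of a mean of $t/\theta$ independent samples. The next result constructs the landscape.

**Theorem 3.** *Assume $H(k,\theta)$. There is a family $\mathscr C$ of at most $2k-1$ sets of positive mass, any two of them disjoint or nested, with the following property. Define $b_t^{\mathscr C}(h)$ as $b_t(h)$, with $B$ restricted to $\mathscr C$. Then, for all $h\in L^2(\mu)$ and $t\ge\theta$,*
$$\frac{b^{\mathscr C}_t(h)}{Ck}-C\frac\theta t\operatorname{Var}(h)\ \le\ \operatorname{Var}S_t(h)\ \le\ Ck^6\,b^{\mathscr C}_t(h)+Ck^3\frac\theta t\operatorname{Var}(h).$$

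To illustrate these results, consider the setting of [7]. The set $E$ is finite with at least two points, $q$ is an irreducible kernel, $V\geq0$ is infinite exactly where $q$ vanishes, and
$$\kappa^{-1}q(i,j)e^{-\beta V(i,j)}\le Q_\beta(i,j)\le\kappa\, q(i,j)e^{-\beta V(i,j)} .$$
Let $U=-\lim_{\beta\to\infty}\beta^{-1}\ln\mu_\beta$ and $U(B)=\min_BU$. The altitude $A_c(i,j)$ is the minimum, over paths from $i$ to $j$, of the largest value of $U(x)+V(x,y)$ on a step $(x,y)$. Put
$$a(B)=\min\{A_c(i,j):i\in B,\ j\notin B\}.$$
A cycle is a nonempty set $\Pi$ such that $A_c(i,j)<a(\Pi)$ for all distinct $i,j\in\Pi$.

**Corollary 1.** *For all $\beta\ge0$, $n\ge1$ and $h$, with constants depending only on $E$, $q$ and $\kappa$,*
$$\operatorname{Var}S_n(h)+\frac{\operatorname{Var}(h)}n\ \asymp\ \max_{\text{cycles }\Pi\ne E}\ \frac{\operatorname{Cov}(h,1_\Pi)^2}{e^{-\beta U(\Pi)}+ne^{-\beta a(\Pi)}} .$$

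No condition on signs, periodicity or ground states is needed. The cancellation in the counterexample of [7, Section 6] takes place inside $\operatorname{Cov}(h,1_\Pi)$.

## 4. Autocorrelation times

Call $\tau(B)=\mu(B)\mu(B^c)/F(B)$ the lifetime of a set with $0<\mu(B)<1$. Theorems 2 and 3 immediately identify the slow observables and compare dynamics.

**Corollary 2.** *Assume $H(k,\theta)$ and let $h\in L^2(\mu)$ be nonconstant.*

(i) *The quantity $\theta+\rho_{\mathrm{int},h}$ is within a factor $Ck$ of*
$$\theta+\sup_B\operatorname{Corr}(h,1_B)^2\,\tau(B).$$
*The factor becomes $Ck^6$ if $B$ is restricted to $\mathscr C$.*

(ii) *Let $X'$ also have equilibrium $\mu$ and satisfy $H(k,\theta)$. If its flows satisfy $F'\le\kappa F$, where $\kappa\ge1$, then*
$$\rho_{\mathrm{int},h}\le C\kappa k^2(\rho'_{\mathrm{int},h}+\theta).$$

We next bound the gain from three standard ways of breaking reversibility.

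**Theorem 4.** *Observables below are nonconstant and square integrable.*

(i) *Let $Q$ be an ergodic kernel, and let $\bar\rho$ refer to $\bar Q=(Q+Q^*)/2$. For every $k$ such that the eigenvalue $\lambda_k$ of $I-\bar Q$ is positive,*
$$\frac{\lambda_k}{900k^2}\Big(\bar\rho_{\mathrm{int},h}+\frac12\Big)\le\rho_{\mathrm{int},h}+\frac12\le\bar\rho_{\mathrm{int},h}+\frac12 .$$

(ii) *Let $X$ be a discrete time chain satisfying $H(k,\theta)$. Suppose that it lifts a stationary chain $X'$, in the sense that $(\pi X_0,\pi X_1)$ has the law of $(X'_0,X'_1)$ for a measurable map $\pi$. Then*
$$\rho'_{\mathrm{int},h}\le Ck^2\theta\,(\rho_{\mathrm{int},h\circ\pi}+\theta).$$

(iii) *Let $\mu=e^{-U}dx$ on $\mathbb R^d$, with $U$ smooth, be a mixture of $k$ laws satisfying $\lambda\operatorname{Var}_{\mu_j}(f)\le\int|\nabla f|^2d\mu_j$, where $\lambda>0$. Let $v$ be a smooth bounded vector field with $\operatorname{div}(ve^{-U})=0$. Let $\rho^v$ refer to the generator $\Delta-\nabla U\cdot\nabla+v\cdot\nabla$, defined through its form on $H^1(\mu)$. Then*
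$$\Big(1+\frac{18k\|v\|_\infty}{\sqrt\lambda}\Big)^{-2}\rho^0_{\mathrm{int},h}\le\rho^v_{\mathrm{int},h}\le\rho^0_{\mathrm{int},h}.$$

These factors do not involve the size of the state space or the time needed to pass between modes.

## 5. Proof of the results

### 5.1. Staircases and the sector inequality

If $f_1,f_2,\dots$ have disjoint supports, at most two of the increments $\delta f_i$ are nonzero. Hence
$$\mathcal E\Big(\sum_i x_if_i\Big)\le2\sum_i x_i^2\,\mathcal E(f_i). \tag{5}$$

**Lemma 1.** *Assume $\Lambda(k,\lambda)$. Let $f$ take values in $[z_0,z_*]$, with $\mathcal E(f)>0$. There are at most $2k$ numbers $a_i>0$ and functions $0\le f_i\le a_i$ such that, with $\tilde f=z_0+\sum_if_i$,*
$$\|f-\tilde f\|^2\le\frac6\lambda\,\mathcal E(f),\qquad \mathcal E(\tilde f)\le4\,\mathcal E(f), \tag{6}$$
$$\sum_ia_i\,\mathbb E|\delta f_i|\le\frac{17}{\sqrt\lambda}\,\mathcal E(f),\qquad \sum_ia_i\,\mu(f_i)\le2\|f-z_0\|^2. \tag{7}$$

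*Proof.* Let $T_{y,z}(x)=\min(x-y,z-x)^+$ and $\omega=3\mathcal E(f)/(k\lambda)$. We choose thresholds $z_0<z_1<\cdots$ successively. If $\|T_{z_{i-1},z_*}(f)\|^2\le\omega$, put $z_i=z_*$ and stop. Otherwise choose, by continuity, $z_i<z_*$ with $\|T_{z_{i-1},z_i}(f)\|^2=\omega$.

Write $T_i=T_{z_{i-1},z_i}$ and $r_i=T_i(f)$. The $r_i$ have disjoint supports. Since $\sum_i|T_i(x)-T_i(y)|\le|x-y|$, we have $\sum_i\mathcal E(r_i)\le\mathcal E(f)$.

Suppose that the construction has not stopped after $2k$ steps. Then $k+1$ of the functions $r_1,\dots,r_{2k}$ have energy at most $\mathcal E(f)/k$, and each has squared norm $\omega$. By (5), $\mathcal E(g)\le\frac23\lambda\|g\|^2$ on their span, contradicting $\Lambda(k,\lambda)$. So there are at most $2k$ intervals. With $T=\sum_iT_i$ and $r=T(f)$, we get
$$\|r\|^2\le 2k\omega=\frac6\lambda\,\mathcal E(f). \tag{8}$$

Put
$$a_i=z_i-z_{i-1},\qquad \Phi_i(x)=\frac4{a_i}\int_{z_0}^xT_i,\qquad f_i=\Phi_i(f).$$
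Each $\Phi_i$ increases from $0$ to $a_i$. The map $\Phi=z_0+\sum_i\Phi_i$ is 2-Lipschitz and fixes the thresholds. Within the $i$th interval, a point at distance $d\le a_i/2$ from an endpoint is sent to distance $2d^2/a_i\le d$ from that endpoint. Thus $|\Phi(x)-x|\le T(x)$, which proves (6).

Since $T$ is 1-Lipschitz,
$$\sum_ia_i|\Phi_i(x)-\Phi_i(y)|=4\Big|\int_x^yT\Big|\le2|x-y|\,(T(x)+T(y))+|x-y|^2 .$$
Taking expectations and using (8) and $\lambda\le2$,
$$\sum_ia_i\mathbb E|\delta f_i|\le4\sqrt{2\mathcal E(f)}\,\|r\|+2\mathcal E(f)\le\frac{17}{\sqrt\lambda}\,\mathcal E(f).$$
Finally, $T(x)\le x-z_0$ gives $\sum_ia_i\Phi_i(x)\le2(x-z_0)^2$. ∎

*Proof of Theorem 1.* We have
$$\langle(I-P)f,g\rangle=\tfrac12\mathbb E[\delta f\,\delta g]+\mathcal A(f,g),\qquad \mathcal A(f,g)=\tfrac12\mathbb E\big[\delta f\,(g(Y)+g(Y'))\big].$$
The first term is at most $\sqrt{\mathcal E(f)\mathcal E(g)}$ in absolute value. By stationarity, $\mathcal A$ is antisymmetric and vanishes when one argument is constant. Cauchy–Schwarz, and centring $g$ at the midpoint of its range, give respectively
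$$|\mathcal A(f,g)|\le\sqrt{2\mathcal E(f)}\,\|g\|,\qquad |\mathcal A(f,g)|\le\tfrac12\operatorname{osc}(g)\,\mathbb E|\delta f|. \tag{9}$$

By density we may take $f$ and $g$ bounded. We may also assume $\mathcal E(f)=\mathcal E(g)=1$, the case of zero energy being trivial. Let $(a_i,f_i)$ and $(a'_j,g_j)$ be given by Lemma 1. By (6), (9) and antisymmetry,
$$|\mathcal A(f,g)-\mathcal A(\tilde f,\tilde g)|\le|\mathcal A(f-\tilde f,g)|+|\mathcal A(\tilde f,g-\tilde g)|\le3\sqrt{12/\lambda}.$$

Now apply the second bound in (9) in both orders and take the geometric mean:
$$|\mathcal A(f_i,g_j)|\le\tfrac12\min\big(a'_j\mathbb E|\delta f_i|,\ a_i\mathbb E|\delta g_j|\big)\le\tfrac12\sqrt{a_i\mathbb E|\delta f_i|}\,\sqrt{a'_j\mathbb E|\delta g_j|}. \tag{10}$$
Each index takes at most $2k$ values, so Cauchy–Schwarz and (7) give $|\mathcal A(\tilde f,\tilde g)|\le17k/\sqrt\lambda$. As $\sqrt2+3\sqrt{12}+17<30$, this proves (2).

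For (3), leave $g=1_B$ as a single step of height one, with $\mathbb E|\delta g|=2\partial B$. The same argument gives the constant
$$1+\sqrt{12/\lambda}+\sqrt{17k}\,\lambda^{-1/4}\le10\sqrt{k/\lambda}.\qquad∎$$

### 5.2. Relations between the process and its resolvent chain

The kernel leading from $X_0$ to $X_\zeta$ is $R=(I+\theta M)^{-1}$. Put $N=I-R$ and $\mathcal D(f)=\langle Nf,f\rangle$. From now on $\partial$ refers to $R$, so that $\partial B=\theta F(B)$.

The map $u\mapsto f=u+\theta Mu$ is a bijection from the domain of $M$ onto $L^2(\mu)$, and
$$Nf=\theta Mu,\qquad\mathcal D(f)=\theta\langle Mu,u\rangle+\theta^2\|Mu\|^2\le\|f\|^2. \tag{11}$$
Consequently
$$2\mathcal D(f)-\|f\|^2=\theta^2\|Mu\|^2-\|u\|^2 .$$
Thus *$H(k,\theta)$ is equivalent to $\Lambda(k,\frac12)$ for the kernel $R$*.

By (11) and ergodicity, $\mathcal D$ vanishes only on constants. Under $H(k,\theta)$ its spectral subspace below $\frac12$ is finite dimensional. Hence $\mathcal D$ is coercive on centred functions, and $N$ is invertible there by the Lax–Milgram lemma.

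For $u$ in the domain of $M$, Dynkin's formula reads
$$\int_0^tMu(X_s)\,ds=u(X_0)-u(X_t)+m_t. \tag{12}$$
The martingale satisfies $\mathbb Em_t^2=t\,(2\langle Mu,u\rangle-\iota\|Mu\|^2)$, where $\iota=1$ in discrete time and $\iota=0$ in continuous time. Therefore
$$Mu=h\quad\Longrightarrow\quad c_{\mathrm{int},h}=\langle h,u\rangle-\tfrac\iota2\|h\|^2. \tag{13}$$
Under $H(k,\theta)$ this applies to every centred $h$, with $u=\theta RN^{-1}h=\theta N^{-1}h-\theta h$.

**Lemma 2.** *Let $h$ be centred, $t\ge\theta$ and $\alpha=t/\theta$. Put $G(g)=\|g\|^2+\alpha\mathcal D(g)$.*

(i) *There is $g$ such that $\operatorname{Var}S_t(h)\le11\langle h,g\rangle$ and $G(g)\le2\langle h,g\rangle$.*

(ii) *There are $w$ and $f$ such that $h=w+\alpha Nf$ and*
$$\|w\|^2+\alpha\mathcal D(f)\le\operatorname{Var}S_t(h)+8\|h\|^2/\alpha .$$

*Proof.* (i) Solve $u+tMu=h$. By (12),
$$S_t(h)=S_t(u)+u(X_0)-u(X_t)+m_t,$$
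so that
$$\operatorname{Var}S_t(h)\le\Big(3\|u\|+\sqrt{2t\langle Mu,u\rangle}\Big)^2\le11\langle h,u\rangle .$$
Let $g=u+\theta Mu$. Since $\langle h,Mu\rangle\ge0$, we have $\langle h,u\rangle\le\langle h,g\rangle$. Moreover $h=g+(\alpha-1)Ng$. By (11),
$$\langle h,g\rangle=\|g\|^2+(\alpha-1)\mathcal D(g)\ge\tfrac12G(g).$$

(ii) Let $u_s=\int_0^sQ_rh\,dr$. Then $Mu_s=h-Q_sh$, which has norm at most $2\|h\|$. We claim that
$$t^2\operatorname{Var}S_t(h)=\|u_t\|^2+\int_0^t\big(2\langle Mu_s,u_s\rangle-\iota\|Mu_s\|^2\big)\,ds. \tag{14}$$
In continuous time, the left side is $2\int_0^t\langle h,u_s\rangle ds$, and $h=\dot u_s+Mu_s$. In discrete time, the left side is
$$\sum_{s<t}\big(2\langle h,u_{s+1}\rangle-\|h\|^2\big)=\sum_{s<t}\big(\|u_{s+1}\|^2-\|Qu_s\|^2\big),$$
and we expand $Qu_s=u_s-Mu_s$. This proves (14) in both cases.

Now put
$$w=\frac{u_t}t,\qquad f=\frac1{t^2}\int_0^t(u_s+\theta Mu_s)\,ds .$$
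By (11), $\alpha Nf=t^{-1}\int_0^tMu_s\,ds=h-w$. By convexity of $\mathcal D$,
$$\alpha\mathcal D(f)\le\frac1{t^2}\int_0^t\big(\langle Mu_s,u_s\rangle+\theta\|Mu_s\|^2\big)\,ds .$$
Compare with (14), using $\langle Mu_s,u_s\rangle\ge0$ and $\iota\le\theta$. ∎

*Proof of Remark 1.* Any subspace of dimension $k+1$ contains a centred $u\ne0$ orthogonal to the given functions. The function $\bar u=\theta^{-1}\int_0^\theta Q_su\,ds$ satisfies $\|\bar u\|\le\frac12\|u\|$ by Jensen's inequality. Also $\|u-\bar u\|\le\frac\theta2\|Mu\|$. Hence $\|u\|\le\theta\|Mu\|$.

Conversely, let $h$ be orthogonal to the spectral subspace of $\mathcal D$ below $\frac12$. For $g$ as in Lemma 2 (i),
$$\langle h,g\rangle^2\le2\|h\|^2\mathcal D(g)\le4\|h\|^2\langle h,g\rangle/\alpha,$$
which gives the stated bound. ∎

### 5.3. The bottleneck formula

*Proof of Theorem 2.* We may take $h$ centred. Note that $G(1_B)=\mu(B)+tF(B)$.

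For the lower bound, take $w$ and $f$ from Lemma 2 (ii). Inequality (3) for $R$, with $\lambda=\frac12$, gives
$$|\langle h,1_B\rangle|\le\|w\|\sqrt{\mu(B)}+\sqrt{\alpha\mathcal D(f)}\,\sqrt{200k\,\alpha\,\partial B}.$$
By Cauchy–Schwarz,
$$b_t(h)\le200k\,\big(\operatorname{Var}S_t(h)+8\|h\|^2/\alpha\big).$$

For the upper bound, first let $g\ge0$ be bounded and nonconstant. Apply Lemma 1 to $R$ and $g$, with $z_0=0$. Each step satisfies
$$g_i=\int_0^{a_i}1_{\{g_i>s\}}\,ds,\qquad \int_0^{a_i}G(1_{\{g_i>s\}})\,ds=\mu(g_i)+\frac\alpha2\,\mathbb E|\delta g_i| .$$
The definition of $b_t(h)$ and Cauchy–Schwarz give
$$\langle h,g_i\rangle^2\le b_t(h)\,a_i\Big(\mu(g_i)+\frac\alpha2\mathbb E|\delta g_i|\Big).$$
Summing over at most $2k$ steps and using (7), we get $\langle h,\tilde g\rangle^2\le25k\,b_t(h)\,G(g)$. By (6), $\|g-\tilde g\|^2\le12G(g)/\alpha$. Hence
$$|\langle h,g\rangle|\le\Gamma\sqrt{G(g)},\qquad\Gamma=5\sqrt{k\,b_t(h)}+\|h\|\sqrt{12/\alpha}.$$

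This is trivial for constants and extends by density to all $g\ge0$. Since $G(g^+)+G(g^-)\le G(g)$, it follows that $\langle h,g\rangle^2\le2\Gamma^2G(g)$ for every $g\in L^2(\mu)$. Taking $g$ from Lemma 2 (i) yields $\operatorname{Var}S_t(h)\le44\Gamma^2$. This proves (i).

For (ii), use (13), multiply (i) by $t$, and note that $t\,b_t(h)$ increases to $b(h)$. ∎

### 5.4. Cycles

*Proof of Theorem 3.* Put
$$c(A,B)=\tfrac12\big[\mathbb P(X_0\in A,X_\zeta\in B)+\mathbb P(X_0\in B,X_\zeta\in A)\big].$$
Then $\partial B=c(B,B^c)$ and $|\partial B-\partial B'|\le\mu(B\triangle B')$.

Let $E_1,\dots,E_m$, with $m\le k$, be the cells given by Lemma 3 in the appendix. For $\gamma\ge0$, join two distinct cells when $c(E_i,E_j)>\gamma$. Call the union of the cells in a connected component a $\gamma$-component. Let $\mathscr C$ consist of all $\gamma$-components, for all $\gamma\ge0$. Its members are pairwise disjoint or nested, so there are at most $2m-1$ of them.

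Given $B$, Lemma 3 provides a union of cells $B'$ with
$$\mu(B\triangle B')\le181k^2\,\partial B,\qquad\text{hence}\qquad\partial B'\le182k^2\,\partial B .$$
Take $\gamma=\partial B'$. No cell of $B'$ is joined to a cell outside $B'$, so $B'$ is a disjoint union of at most $k$ $\gamma$-components $\Pi_j$. Two cells in different components have weight at most $\gamma$. Thus $\sum_j\partial\Pi_j\le k^2\partial B'$. Since $\alpha\ge1$,
$$\sum_jG(1_{\Pi_j})\le\mu(B')+\alpha k^2\partial B'\le Ck^4G(1_B).$$
For centred $h$ we obtain
$$|\langle h,1_B\rangle|\le\|h\|\sqrt{\mu(B\triangle B')}+\Big(k\,b_t^{\mathscr C}(h)\sum_jG(1_{\Pi_j})\Big)^{1/2}.$$
Therefore
$$b_t^{\mathscr C}(h)\le b_t(h)\le Ck^5b_t^{\mathscr C}(h)+Ck^2\|h\|^2/\alpha,$$
and Theorem 2 completes the proof. ∎

*Proof of Corollary 1.* Condition $H(|E|,1)$ holds vacuously. The tree formula for the invariant law [6] gives $\mu_\beta(i)\asymp e^{-\beta U(i)}$. Since $a(B)$ is also the minimum of $U(i)+V(i,j)$ over $i\in B$ and $j\notin B$, (4) gives $F(B)\asymp e^{-\beta a(B)}$.

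The altitude $A_c$ is ultrametric. It is also symmetric, because the flows into and out of any set are equal. For a nonempty $B\ne E$, the relation "$i=j$ or $A_c(i,j)<a(B)$" is therefore an equivalence relation. It splits $B$ into cycles $\Pi$ with $a(\Pi)\ge a(B)$ and $U(\Pi)\ge U(B)$. So $b_n(h)$ is comparable to the stated maximum.

Finally, $a(\{i\})\ge U(i)$, so the singletons show that this maximum is at least a constant times $\operatorname{Var}(h)/n$. Apply Theorem 2. ∎

### 5.5. Autocorrelation times

*Proof of Theorem 4.* Take $h$ centred, with $\|h\|=1$.

(i) The form $\mathcal E$ of $Q$ is coercive on centred functions, by ergodicity and $\lambda_k>0$. Solve $(I-Q)u=h=(I-\bar Q)\bar u$. By (13), the quantities to be compared are $\mathcal E(u)$ and $\mathcal E(\bar u)$. Cauchy–Schwarz and (2) give
$$\mathcal E(u)=\langle(I-\bar Q)\bar u,u\rangle\le\sqrt{\mathcal E(u)\mathcal E(\bar u)},\qquad \mathcal E(\bar u)=\langle(I-Q)u,\bar u\rangle\le\frac{30k}{\sqrt{\lambda_k}}\sqrt{\mathcal E(u)\mathcal E(\bar u)}.$$

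(ii) Let $Q'$ and $\mathcal E'$ be the kernel and the form of $X'$. The triangle inequality along the trajectory gives
$$\mathcal D(g\circ\pi)\le\mathbb E[\zeta^2]\,\mathcal E'(g)\le3\theta^2\mathcal E'(g).$$
In particular, $\mathcal E'$ is coercive on centred functions. Solve $(I-Q')g=h$ and $Nf=h\circ\pi$. By (2) for $R$,
$$\mathcal E'(g)^2=\langle Nf,g\circ\pi\rangle^2\le5400\,k^2\theta^2\,\mathcal D(f)\,\mathcal E'(g).$$
By (13), $\mathcal E'(g)=\rho'_{\mathrm{int},h}+\frac12$ and $\theta\mathcal D(f)=\rho_{\mathrm{int},h\circ\pi}+\frac12+\theta$. The result follows since $\theta\ge1$.

(iii) Here the form is the sum of the symmetric form $\mathcal E(f)=\int|\nabla f|^2d\mu$ and the antisymmetric form $\mathcal A(f,g)=-\int g\,v\cdot\nabla f\,d\mu$. We have $\mathcal E(f)\ge\lambda\|f\|^2$ whenever all the $\mu_j(f)$ vanish. So the construction of Lemma 1 applies to bounded $f\in H^1(\mu)$, and (6) and (8) hold; they did not use $\lambda\le2$. The bounds (9) become
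$$|\mathcal A(f,g)|\le\|v\|_\infty\sqrt{\mathcal E(f)}\,\|g\|,\qquad|\mathcal A(f,g)|\le\tfrac12\operatorname{osc}(g)\int|v\cdot\nabla f|\,d\mu .$$
The chain rule replaces the first bound of (7) by
$$\sum_ia_i\int|v\cdot\nabla f_i|\,d\mu=4\int r\,|v\cdot\nabla f|\,d\mu\le4\|v\|_\infty\sqrt{6/\lambda}\;\mathcal E(f).$$
The proof of (2) now gives
$$|\mathcal A(f,g)|\le(3+4k)\|v\|_\infty\sqrt{6/\lambda}\,\sqrt{\mathcal E(f)\mathcal E(g)}.$$
Since $7\sqrt6<18$, the argument of (i) completes the proof. ∎

## 6. Concluding remarks

Walks on a ring show that the main bounds have the right order. Let $\sigma$ be the shift on $\mathbb Z/\ell\mathbb Z$, with $\ell\ge3$, and let $h(x)=\cos(2\pi x/\ell)$. For $Q=(1-\varepsilon)I+\varepsilon\sigma$ and its reversibilization, (13) gives
$$\rho_{\mathrm{int},h}+\frac12=\frac1{2\varepsilon},\qquad\bar\rho_{\mathrm{int},h}+\frac12=\frac1{2\varepsilon\sin^2(\pi/\ell)}. \tag{15}$$

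First take $k=\ell$ and $\theta=1$. For both chains, the one-step flow out of a nontrivial set is at least $\varepsilon/k$, with equality for arcs. Using (4) and the arc $\{h>0\}$, we find $k/(16\varepsilon)\le b(h)\le k/(2\varepsilon)$. As $\varepsilon\to0$, the autocovariance is therefore of order $b(h)/k$ for $Q$ and of order $k\,b(h)$ for $\bar Q$. Neither factor $k$ in Theorem 2 can be improved, even at low temperature.

Next take $\varepsilon=1$. For every $1\le k<\ell$,
$$\lambda_k=2\sin^2(\pi\lceil k/2\rceil/\ell)\ge2k^2/\ell^2 .$$
The ratio of the two quantities in (15) is thus at least $k^2/(5\lambda_k)$. So (2) and Theorem 4 (i) are sharp up to a constant, simultaneously for all these $k$.

The singular values of $I-\sigma$ are $\sqrt{2\lambda_k}$, so $H(k,\theta)$ holds when $\ell=2k\theta$. Identifying $x$ with $-x$ makes $\sigma$ a lift of the reflected simple random walk. The lift has $\rho_{\mathrm{int},h}=0$, while the walk has autocorrelation time of order $k^2\theta^2$ for large $\ell$. This attains the order of Theorem 4 (ii).

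The results concern variances for a process started at equilibrium, and do not describe limit laws. The additive term in the lower bound of Theorem 2 cannot be dropped, as the example $Q=\sigma$ shows. We do not claim that the powers of $k$ in Theorem 3 are optimal.

## A. Appendix

We prove the partition lemma used in Section 5.4, keeping the notation $c$ and $\partial$. Steps 2 and 3 adapt the construction in [15].

**Lemma 3.** *Assume $H(k,\theta)$. There is a partition of $E$ into $m\le k$ cells of positive mass such that every measurable $B$ satisfies $\mu(B\triangle B')\le181k^2\,\partial B$ for some union of cells $B'$.*

*Proof. Step 1: reduction to finitely many atoms.* Let $\varphi_j$ be the finitely many orthonormal eigenfunctions of $\mathcal D$ with eigenvalues $\gamma_j\in(0,\frac12)$. Choose a finite partition into atoms of positive mass whose conditional expectation $J$ satisfies
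$$\sum_j\|\varphi_j-J\varphi_j\|^2/\gamma_j\le1 .$$
Write $f=\mu(f)+\sum_jx_j\varphi_j+f'$, with $f'$ in the remaining spectral subspace. Then
$$\|f-Jf\|\le\Big(\sum_j\gamma_jx_j^2\Big)^{1/2}+\sqrt{2\mathcal D(f')}\le\sqrt{3\mathcal D(f)} .$$
Let $B''$ be the union of the atoms in which $B$ has relative mass greater than $\frac12$. Since $\min(p,1-p)\le2p(1-p)$, the last bound with $f=1_B$ gives
$$\mu(B\triangle B'')\le6\,\partial B,\qquad\partial B''\le7\,\partial B. \tag{16}$$
In the next two steps all sets are unions of atoms.

*Step 2: cores.* Let $\eta=1/(5k)$. Let $m\le k+1$ be the largest integer for which there are disjoint nonempty sets $K_1,\dots,K_m$ with
$$\partial K_i\le(m-1)\eta\,\mu(K_i).$$
The value $m=1$ is possible, with $K_1=E$. The value $k+1$ is not, since (5) would give $\mathcal D(f)\le\frac25\|f\|^2$ on the span of the indicators. Thus $m\le k$. Choose each $K_i$ minimal for inclusion. By maximality of $m$,
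$$\partial A\ge m\eta\,\mu(A)\quad\text{if $A$ is disjoint from all the }K_i. \tag{17}$$

Let $A\subset K_i$ with $0<\mu(A)\le\mu(K_i)/2$, and let $A'=K_i\setminus A$. Put $e(D)=\partial D-(m-1)\eta\mu(D)$. Both $e(A)$ and $e(A')$ are positive, by minimality of $K_i$. One of them exceeds $\eta\mu(A)$, by maximality of $m$. Moreover,
$$2c(A,A')=\partial A+\partial A'-\partial K_i\ge e(A)+e(A').$$
It follows that
$$\eta\,\mu(A)\le2c(A,A'),\qquad\partial A\le2m\,c(A,A'). \tag{18}$$

*Step 3: cells.* Among the partitions with $E_i\supset K_i$, choose one minimizing $\sum_{i<j}c(E_i,E_j)$. If $A\subset E_i\setminus K_i$, moving $A$ to another cell cannot decrease this sum. Hence $c(A,E_j)\le c(A,E_i\setminus A)$ for $j\ne i$, and (17) gives
$$\eta\,\mu(A)\le c(A,E_i\setminus A). \tag{19}$$

Now let $A\subset E_i$ satisfy $\mu(A\cap K_i)\le\mu(K_i)/2$. Put $A_1=A\cap K_i$, $A_2=A\setminus K_i$ and $w=c(A,E_i\setminus A)$. By (18) and (19),
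$$\eta\,\mu(A_1)\le2w,\qquad\eta\,\mu(A_2)\le w+\partial A_1\le(1+2m)w .$$
Therefore $\mu(A)\le25k^2\,c(A,E_i\setminus A)$.

In each cell, this bound applies either to $B''\cap E_i$ or to $E_i\setminus B''$. Leave $E_i$ out of $B'$ in the first case and include it in the second. Summing over the cells gives $\mu(B''\triangle B')\le25k^2\,\partial B''$. Together with (16), this proves the lemma. ∎
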